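\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,enumitem}

\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathcal F}
\newcommand{\ee}{\mathrm e}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dH}{d_{\mathcal H}}

\begin{document}

\title{On the H\"older Threshold for Foliated Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much H\"older regularity the foliated Benamou-Brenier formula of Ledesma, Possobon and Rodrigues requires. Consider foliations of complete manifolds with $C^1$ leaves, $\alpha$-H\"older tangent distribution and $\beta$-H\"older transverse coordinates. The formula holds for all of them if and only if $\alpha+\beta>1$ or one of the exponents equals $1$. For $\alpha,\beta>0$ with $\alpha+\beta<1$, we construct topologically trivial foliations of tori whose dynamical cost is a finite distance bounded by $CW_2^{1-\alpha}$, and we show that this exponent is optimal. In codimension at least two, their holonomy preserves volume, and yet every smooth curve of positive probability densities solves the foliated continuity equation with a H\"older velocity. The latter property is impossible in codimension one and, for volume-preserving holonomy, when $\alpha+\beta=1$.
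\end{abstract}

\maketitle

\section{Introduction}

There are two ways of asking that mass stay in the leaves of a foliation $\F$. One may require that each particle end in the leaf where it started, or that its velocity be tangent to the leaves. Ledesma, Possobon and Rodrigues \cite{LPR26} proved that, for a Borel foliation of class $C^1$ on a complete manifold, the two requirements lead to the same quadratic cost. They also showed that tangent velocities conserve the distribution of mass among the leaves. Both costs make sense as soon as the leaves are $C^1$ and their tangent spaces vary continuously, and the invariant foliations of dynamical systems are often no better than H\"older \cite{PSW12}. In this paper we find how far the hypothesis $C^1$ can be lowered on the H\"older scale, and we show that below the threshold the constraint on the velocity may cease to separate the leaves altogether.

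A simple count suggests the answer. If the tangent spaces are $\alpha$-H\"older, a tangent curve of length $\tau$ ends within distance $\tau^{1/(1-\alpha)}$ of its initial leaf. If the function labelling the leaves is $\beta$-H\"older, the label changes by at most $\tau^{\beta/(1-\alpha)}$. These changes are too small to add up when $\alpha+\beta>1$. Our main task is to build, when $\alpha+\beta<1$, a foliation in which they add up near every point, in every direction, and for whole densities of particles at once.

Let $X$ be a connected complete Riemannian manifold, and let $\F$ have dimension $k\geq1$ and codimension $\ell\geq1$. For $\alpha,\beta\in[0,1]$, we say that $\F$ is of \emph{class $(\alpha,\beta)$} if its leaves are $C^1$, its tangent distribution $T\F$ is $\alpha$-H\"older and its transverse coordinates are $\beta$-H\"older (Definition \ref{def:class}). The exponent $0$ stands for continuity, so $C^1$ foliations are of class $(0,1)$. Let $d_{\mathcal L}$ be the intrinsic distance in the leaves, equal to $+\infty$ between different leaves. For $\mu_0,\mu_1\in\mathscr P_2(X)$, the static and dynamical costs of \cite{LPR26} are
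\[
W_{2,\F}^2(\mu_0,\mu_1)=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\int d_{\mathcal L}^2\,d\gamma,
\qquad
\mathcal W_{2,\F}^2(\mu_0,\mu_1)=\inf\int_0^1\!\!\int_X\|v_t\|^2\,d\mu_t\,dt .
\]
Here $\Pi(\mu_0,\mu_1)$ is the set of all couplings. The second infimum is over narrowly continuous curves in $\mathscr P_2(X)$ from $\mu_0$ to $\mu_1$ and Borel fields $v$ that solve the \emph{foliated continuity equation}
\begin{equation}\label{eq:CE}
\partial_t\mu_t+\dv(\mu_tv_t)=0,\qquad v_t(x)\in T_x\F\quad\text{for $\mu_t\,dt$-almost every }(t,x).
\end{equation}
The quantity being minimized is the \emph{action} of the solution.

\begin{maintheorem}\label{thm:A}
Let $k,\ell\geq1$ and $\alpha,\beta\in[0,1]$. The identity $\mathcal W_{2,\F}=W_{2,\F}$ holds on $\mathscr P_2(X)$ for every foliation of class $(\alpha,\beta)$, dimension $k$ and codimension $\ell$ on a complete manifold $X$ if and only if $\alpha+\beta>1$ or $\max\{\alpha,\beta\}=1$.
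\end{maintheorem}

Theorem \ref{thm:A} is elementary. It places the hypothesis of \cite[Theorem B]{LPR26} at an endpoint of the critical line $\alpha+\beta=1$. Its negative part rests on Peano's example, where mass changes leaf only along one exceptional curve, and this might suggest that the failure is confined to singular measures or to small sets. Our main result shows otherwise.

Write $\T=\R/\Z$. A \emph{graph foliation} of class $(\alpha,\beta)$ on the flat torus $\T^k\times\T^\ell$ is the image of the foliation by the tori $\T^k\times\{c\}$ under a homeomorphism $(s,c)\mapsto(s,\Phi_s(c))$ such that
\[
\partial_{s_i}\Phi_s(c)=b_i(s,\Phi_s(c))\ \text{ with } b_i\in C^\alpha,
\qquad
\pi(s,y):=\Phi_s^{-1}(y)\ \text{ is of class } C^\beta .
\]
We call it \emph{incompressible} if every $\Phi_s$ preserves Lebesgue measure. The leaves are the fibers of $\pi$. Hence the foliation is Borel in the sense of \cite{LPR26}, and $W_{2,\F}(\mu_0,\mu_1)=+\infty$ unless $\pi_*\mu_0=\pi_*\mu_1$.

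\begin{maintheorem}\label{thm:B}
Let $k,\ell\geq1$, and let $\alpha,\beta>0$ satisfy $\alpha+\beta<1$. There is a graph foliation $\F$ of class $(\alpha,\beta)$ on $X=\T^k\times\T^\ell$ with the following properties.
\begin{enumerate}[leftmargin=*]
\item[(i)] There is a constant $C$ such that, for all $\mu_0,\mu_1\in\mathscr P(X)$,
\[
W_2(\mu_0,\mu_1)\leq\mathcal W_{2,\F}(\mu_0,\mu_1)\leq C\,W_2(\mu_0,\mu_1)^{1-\alpha}.
\]
\item[(ii)] If $\ell\geq2$, then $\F$ is incompressible and, for every positive function $\rho\in C^\infty([0,1]\times X)$ with $\int\rho_t\,dx=1$ for all $t$, the curve $\mu_t=\rho_t\,dx$ solves \eqref{eq:CE} with a H\"older continuous velocity field that is everywhere tangent to $\F$.
\end{enumerate}
\end{maintheorem}

Thus the leaves are compact and form a trivial fibration, while the dynamical cost is a distance inducing the weak topology on all of $\mathscr P(X)$. In (ii), the tangency condition places no restriction at all on smooth positive evolutions. The foliation can be chosen with $\|b_i\|_{C^\alpha}$ arbitrarily small (Remark \ref{rem:small}). The last result shows that the exponent in (i), the codimension in (ii) and, for incompressible foliations, the strict inequality $\alpha+\beta<1$ in (ii) cannot be improved.

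\begin{maintheorem}\label{thm:C}
Let $\F$ be a foliation of class $(\alpha,\beta)$ on a complete manifold.
\begin{enumerate}[leftmargin=*]
\item[(i)] If $0<\alpha<1$, then every point is the limit of pairs $x\neq x'$ satisfying $\mathcal W_{2,\F}(\delta_x,\delta_{x'})\geq c\,d(x,x')^{1-\alpha}$, where $c>0$ depends only on the point.
\item[(ii)] If $\ell=1$, then every solution of \eqref{eq:CE} for which the measure $\int_0^1\|v_t\|\mu_t\,dt$ has bounded density has action at least $W_{2,\F}^2(\mu_0,\mu_1)$.
\item[(iii)] If $\F$ is an incompressible graph foliation, $\alpha,\beta>0$ and $\alpha+\beta=1$, then every solution of \eqref{eq:CE} with finite action, and with $\mu_t$ absolutely continuous for almost every $t$, satisfies $\pi_*\mu_0=\pi_*\mu_1$.
\end{enumerate}
\end{maintheorem}

We do not decide whether property (i) of Theorem \ref{thm:B} can occur on the critical line, nor whether the conclusion of (ii) can occur there without incompressibility.

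\medskip
\noindent\emph{Related work.} Continuous fields with non-unique trajectories through every point go back to Lavrentieff \cite{Lav25} and Hartman \cite{Har63}. The closest precedent involving foliations is due to Bonatti and Franks \cite{BF04}, who found a H\"older vector field in the plane tangent to a continuum of foliations. That field is uniquely integrable on a dense open set. Simi\'c \cite{Sim07} proved a lower bound, with exponent $1/(1+\alpha)$, for the sub-Riemannian distance of $\alpha$-H\"older distributions of codimension one. The exponent $1-\alpha$ in Theorem \ref{thm:C} reflects the presence of leaves. Eriksson-Bique and Le Donne \cite{EL26} recently constructed non-smooth sub-Riemannian manifolds of non-integer Hausdorff dimension that support a Poincar\'e inequality. Earlier, Kleiner and Schioppa \cite{KS15} connected horizontal lines through identifications made at all scales, and the proof of our Proposition \ref{prop:ballbox} is in the same spirit.

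On the Eulerian side, much is known about non-uniqueness for rough divergence-free fields. We mention anomalous dissipation in the Obukhov-Corrsin range \cite{CCS23}, the total dissipator of Hess-Childs and Rowan \cite{HR25}, which disperses particles at the rate $t^{1/(1-\alpha)}$, and the sharpness of Osgood's condition \cite{CK26,LLT26}. We borrow three ideas from this area. Small scales are carried by the flow of the larger ones, as in Armstrong and Vicol \cite{AV25}. A flux is produced by correlating the density with an oscillating shear, as in Modena and Sz\'ekelyhidi \cite{MS18}. Theorem \ref{thm:C}(iii) uses a commutator estimate of the kind introduced in \cite{CET94}. The new feature of Theorem \ref{thm:B} is that the field is also tangent to a fibration, whose projection has any H\"older exponent below the critical one. To our knowledge, none of these works provides such first integrals.

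\medskip
The paper is organized as follows. In Section \ref{sec:BB} we identify the dynamical cost for a continuous tangent distribution and deduce Theorems \ref{thm:A} and \ref{thm:C}. In Section \ref{sec:construction} we construct the foliation and prove Theorem \ref{thm:B}(i). In Section \ref{sec:CE} we solve the divergence equation along its leaves, which gives Theorem \ref{thm:B}(ii).

\section{Benamou-Brenier formula for H\"older foliations}\label{sec:BB}

We begin with the class of foliations under study. By $0$-H\"older we mean uniformly continuous, and $\mathbb D^j$ denotes an open ball of $\R^j$.

\begin{definition}\label{def:class}
A topological foliation is of class $(\alpha,\beta)$ if every point has a neighborhood $U$, relatively compact in the domain of smooth coordinates $(s,y)\in\R^k\times\R^\ell$, with a foliated chart $(s,y)\mapsto(s,z(s,y))$ from $U$ onto $\mathbb D^k\times\mathbb D^\ell$ such that:
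\begin{enumerate}[leftmargin=*]
\item[(a)] the map $z$ is $\beta$-H\"older;
\item[(b)] each plaque $\{z=c\}$ is the graph of a $C^1$ map $F_c:\mathbb D^k\to\R^\ell$, and $DF_c(s)=B(s,F_c(s))$ for a bounded $\alpha$-H\"older matrix field $B$ on $U$.
\end{enumerate}
\end{definition}

Graph foliations satisfy this definition with $z=\pi$. The function $d_{\mathcal L}$ is Borel by \cite[Lemma 2.9]{LPR26}, whose proof uses only the continuity of the foliated charts.

An absolutely continuous curve $\omega$ is \emph{horizontal} if $\dot\omega\in T\F$ almost everywhere, which in a chart reads $\dot y=B(s,y)\dot s$. The \emph{horizontal distance} $\dH(x,x')\in[0,+\infty]$ is the infimum of the lengths of horizontal curves from $x$ to $x'$. Absolutely continuous curves in a leaf are horizontal, so $d\leq\dH\leq d_{\mathcal L}$.

\begin{lemma}\label{lem:limit}
Let $\omega_j:[0,1]\to X$ be uniformly Lipschitz curves converging uniformly to $\omega$. If $\int_0^1\operatorname{dist}(\dot\omega_j,T_{\omega_j}\F)\,dt\to0$, then $\omega$ is horizontal.
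\end{lemma}

\begin{proof}
Work on a time interval that $\omega$ maps into a chart. There $\dot y_j-B(\omega_j)\dot s_j\to0$ in $L^1$, while $B(\omega_j)\to B(\omega)$ uniformly and $(\dot s_j,\dot y_j)\to(\dot s,\dot y)$ weakly. Hence $\dot y=B(\omega)\dot s$.
\end{proof}

Since $X$ is complete, Lemma \ref{lem:limit} and the Arzel\`a-Ascoli theorem show that $\dH$ is lower semicontinuous, and that it is attained whenever it is finite.

We use the superposition principle in the following form. Let $e_t(\omega)=\omega(t)$.
\begin{enumerate}[leftmargin=*]
\item[(S1)] For every narrowly continuous solution $(\mu_t,v_t)$ of the continuity equation on $X$ with finite action, there is $\boldsymbol\eta\in\mathscr P(C([0,1];X))$ with $(e_t)_*\boldsymbol\eta=\mu_t$, concentrated on absolutely continuous solutions of $\dot\omega=v_t(\omega)$.
\item[(S2)] Let $\boldsymbol\eta$ be a probability measure on absolutely continuous curves with energy $\int\!\int_0^1\|\dot\omega\|^2dt\,d\boldsymbol\eta<+\infty$ and $(e_0)_*\boldsymbol\eta\in\mathscr P_2(X)$. Let $v_t(x)$ be the conditional mean of $\dot\omega(t)$ given $\omega(t)=x$. Then $\mu_t=(e_t)_*\boldsymbol\eta\in\mathscr P_2(X)$ and $v_t$ solve the continuity equation, with action at most the energy.
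\end{enumerate}
The first statement is \cite[Theorem 8.2.1]{AGS08}, transferred to complete manifolds in \cite[Lemma 3.2, Steps 1--3]{LPR26}. The second is the construction in \cite[Lemma 3.4]{LPR26}. Neither involves the foliation. If $v$ is tangent to $\F$, Fubini's theorem shows that the measure in (S1) is concentrated on horizontal curves.

\begin{proposition}\label{prop:dyn}
For a foliation of class $(0,0)$ and $\mu_0,\mu_1\in\mathscr P_2(X)$,
\[
\mathcal W_{2,\F}^2(\mu_0,\mu_1)=\inf_{\gamma\in\Pi(\mu_0,\mu_1)}\int\dH^2\,d\gamma .
\]
\end{proposition}

\begin{proof}
Given a solution of \eqref{eq:CE} with finite action, take $\boldsymbol\eta$ from (S1) and set $\gamma=(e_0,e_1)_*\boldsymbol\eta$. Almost every curve is horizontal, so $\int\dH^2\,d\gamma$ is at most the action.

Conversely, let $\int\dH^2\,d\gamma<+\infty$. Consider the triples $(x,x',\omega)$ in which $\omega$ is a horizontal curve from $x$ to $x'$ with $\Lip(\omega)\leq\dH(x,x')<+\infty$. By Lemma \ref{lem:limit} they form a Borel set, which projects onto $\{\dH<+\infty\}$. The Jankov-von Neumann theorem \cite[Theorem 18.1]{Kec95} gives a $\gamma$-measurable selection $(x,x')\mapsto\omega$. Apply (S2) to the image of $\gamma$ under this selection. The resulting velocity is tangent to $\F$ because each $T_x\F$ is a linear space, and its action is at most $\int\dH^2\,d\gamma$.
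\end{proof}

The question is therefore whether horizontal curves can leave their leaves. The next lemma bounds the rate at which they do so.

\begin{lemma}\label{lem:separation}
Let $\omega=(s,y)$ be a horizontal curve in a chart $U$, with $|\dot s|\leq1$. Set $c=z(\omega(t_0))$ and $E(t)=|y(t)-F_c(s(t))|$. Then $E(t)=o(|t-t_0|)$. Moreover, $E(t)\leq C|t-t_0|^{1/(1-\alpha)}$ if $0<\alpha<1$, and $E\equiv0$ if $\alpha=1$. The constant $C$ depends only on the chart and on $\alpha$.
\end{lemma}

\begin{proof}
Let $\varpi$ be the modulus of continuity of $B$. We have $E(t_0)=0$ and
\[
|\dot E|\leq|B(s,y)-B(s,F_c(s))|\,|\dot s|\leq\varpi(E)
\]
almost everywhere. This gives the first claim. If $0<\alpha<1$, the derivative of $E^{1-\alpha}$ is bounded where $E>0$. If $\alpha=1$, Gronwall's lemma applies.
\end{proof}

\begin{example}[Peano]\label{ex:Peano}
Let $0<\alpha<1$. Choose $P:\T\to\R$ smooth away from $0$ and equal to $\operatorname{sgn}(y)|y|^{1-\alpha}$ near $0$. The fibers of $(s,y)\mapsto s-P(y)\in\T$ foliate $\T^2$ by circles, smoothly away from $\{y=0\}$. Near this circle we may take $z=s-P(y)$ and $B=|y|^\alpha/(1-\alpha)$, so the foliation is of class $(\alpha,1-\alpha)$. The circle $\{y=0\}$ is horizontal and meets every leaf. For two distinct points on it, $\dH<+\infty=d_{\mathcal L}$.
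\end{example}

\begin{proof}[Proof of Theorem \ref{thm:A}]
Suppose that $\alpha+\beta>1$ or $\max\{\alpha,\beta\}=1$, and use the notation of Lemma \ref{lem:separation}. If $\alpha=1$, then $z\circ\omega$ is constant. Otherwise,
\[
|z(\omega(t))-z(\omega(t_0))|\leq CE(t)^\beta=o(|t-t_0|).
\]
Since $t_0$ is arbitrary, $z\circ\omega$ has zero derivative everywhere and is again constant. Every horizontal curve can be reparametrized with small bounded speed, so it stays in one leaf. Hence $\dH=d_{\mathcal L}$, and Proposition \ref{prop:dyn} gives the identity.

In the remaining cases there is $\alpha'\in(0,1)$ with $\alpha\leq\alpha'\leq1-\beta$. Example \ref{ex:Peano} with exponent $\alpha'$ is of class $(\alpha,\beta)$, and the identity fails for two Dirac masses. Multiplying the manifold by $\T^{k-1}\times\T^{\ell-1}$, and the leaves by $\T^{k-1}$, gives any dimension and codimension.
\end{proof}

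\begin{proof}[Proof of Theorem \ref{thm:C}]
(i) Take $x=(s,y)$ and $x'=(s,y')$ close to the given point, in a chart $U$ around it. Curves from $x$ that leave $U$ have length bounded below. For a horizontal curve of length $L$ from $x$ to $x'$ inside $U$, Lemma \ref{lem:separation} gives $|y-y'|\leq CL^{1/(1-\alpha)}$. Finally, $\mathcal W_{2,\F}(\delta_x,\delta_{x'})=\dH(x,x')$ by Proposition \ref{prop:dyn}.

\smallskip
(ii) We may assume that the action is finite and take $\boldsymbol\eta$ from (S1). Fix a chart $U$ and a plaque $\{z=c\}$. Let $\zeta$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$, and set $\varphi_\varepsilon=\zeta((y-F_c(s))/\varepsilon)$. The gradient $\nabla_\F\varphi_\varepsilon$ along the leaves is bounded by $C\varpi(\varepsilon)/\varepsilon$ and vanishes outside a subset of $U$ of volume $O(\varepsilon)$. The hypothesis therefore gives
\[
\int\!\!\int_0^1\mathbf 1_U(\omega)\,\|\nabla_\F\varphi_\varepsilon(\omega)\|\,\|\dot\omega\|\,dt\,d\boldsymbol\eta\leq C\varpi(\varepsilon)\longrightarrow0 .
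\]
If a horizontal curve has a subarc in $U$ with endpoints strictly on opposite sides of the plaque, the inner integral is at least $1$ for small $\varepsilon$. By Fatou's lemma, such curves form a null set.

Apply this to all rational $c$ in countably many charts covering $X$. Since $F_c(s)$ is strictly monotone in $c$, the function $z\circ\omega$ is locally constant for almost every $\omega$. Thus almost every curve stays in a leaf, and the plan $(e_0,e_1)_*\boldsymbol\eta$ has static cost at most the action.

\smallskip
(iii) Let $V_i=\partial_{s_i}+b_i\cdot\nabla_y$, and let $\psi=\zeta\circ\pi$ with $\zeta\in C^\infty(\T^\ell)$. For $\varphi\in C^1(X)$, incompressibility gives
\[
\int_X\psi\,V_i\varphi=\int_{\T^\ell}\zeta(c)\int_{\T^k}\partial_{s_i}\bigl[\varphi(s,\Phi_s(c))\bigr]\,ds\,dc=0 .
\]
So $\dv(\psi V_i)=0$, and in particular $\dv V_i=0$. Let $u_\varepsilon=u*\chi_\varepsilon$ denote a standard mollification. For every continuous $u$, expanding the product below gives
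\begin{equation}\label{eq:commutator}
V_iu_\varepsilon(x)-\bigl(\dv(uV_i)\bigr)_\varepsilon(x)=\int\bigl(u(x')-u(x)\bigr)\bigl(V_i(x)-V_i(x')\bigr)\cdot\nabla\chi_\varepsilon(x-x')\,dx'.
\end{equation}
Hence $V_i\psi_\varepsilon=O(\varepsilon^{\alpha+\beta-1})$ is bounded. Also $V_i\psi_\varepsilon=\dv((\psi_\varepsilon-\psi)V_i)\to0$ in distributions, so it tends to $0$ weakly-$*$ in $L^\infty$. By hypothesis, $\int_0^1v_t\mu_t\,dt=\sum_iu_iV_i\,dx$ with $u_i\in L^1$. Therefore
\[
\int\psi\,d(\mu_1-\mu_0)=\lim_{\varepsilon\to0}\sum_i\int u_i\,V_i\psi_\varepsilon\,dx=0 .
\]
As $\zeta$ is arbitrary, $\pi_*\mu_0=\pi_*\mu_1$.
\end{proof}

\section{Construction of the foliation}\label{sec:construction}

We first take $k=1$ and regard $s$ as a time variable, so that $\Phi_s$ is a flow on $\T^\ell$. Maps of $\T^\ell$ are identified with their lifts to $\R^\ell$. The construction repeats one closed loop of diffeomorphisms at all scales. Along this loop, every vector splits into a bounded number of parts, each of which becomes very short at some moment.

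\begin{lemma}\label{lem:block}
Given $\ell,m\geq1$, there are $q,A_0\geq1$ with the following property. For every $K\geq2$ there exist a smooth field $w(t,y)$ on $[0,1]\times\T^\ell$ with flow $\phi_t$, disjoint closed intervals $J_1,\dots,J_q\subset(0,1)$ of length $1/A_0$, and smooth matrix fields $P_1,\dots,P_q$ on $\T^\ell$, such that:
\begin{enumerate}[leftmargin=*]
\item[(a)] $w$ vanishes for $t$ near $0$ and $1$, is a trigonometric polynomial in $y$, satisfies $|w|\leq A_0K^{1/m}$ for $y\in\mathbb C^\ell$ with $|\im y|\leq6$, and is divergence-free if $\ell\geq2$;
\item[(b)] $\phi_1=\mathrm{id}$, and $\Lip(\phi_t^{\pm1})\leq A_0K$ for all $t$;
\item[(c)] $\phi_t$ equals a fixed map $\psi_i$ for $t\in J_i$, and
\[
|P_i|\leq1/K,\qquad\sum_{i=1}^q(D\psi_i)^{-1}P_i=\mathrm{Id}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell\geq2$ and $\lambda=K^{1/m}$. For $j\in\Z/\ell\Z$, and for $\sigma(t)$ one of the four functions $\pm\frac1{2\pi}\sin2\pi t$, $\pm\frac1{2\pi}\cos2\pi t$, define
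\[
S(y)=y-\lambda\sigma(y_{j+1})\,\mathbf e_j,\qquad P_S(y)=\frac{\sigma'(y_{j+1})}{2\lambda}\,\mathbf e_{j+1}\mathbf e_j^{\mathsf T}.
\]
Then
\[
(DS)^{-1}P_S=\frac{\sigma'}{2\lambda}\,\mathbf e_{j+1}\mathbf e_j^{\mathsf T}+\frac{(\sigma')^2}2\,\mathbf e_j\mathbf e_j^{\mathsf T}.
\]
Since $\sum_\sigma\sigma'=0$ and $\sum_\sigma(\sigma')^2=2$, the sum over the $4\ell$ shears is $\mathrm{Id}$.

Let the $\psi_i$ be the $q=(4\ell)^m$ words $S_m\circ\dots\circ S_1$ in these shears. To such a word attach
\[
P(y)=P_{S_m}(y^{m-1})\cdots P_{S_1}(y^0),\qquad y^0=y,\quad y^p=S_p(y^{p-1}).
\]
Then $|P|\leq(2\lambda)^{-m}\leq1/K$. Apply the chain rule and sum first over $S_m$, then over $S_{m-1}$, and so on. This gives the identity in (c).

To define $w$, divide $[0,1]$ into $q$ equal intervals. In the $i$-th one, perform the shears of $\psi_i$ in order, pause, and undo them in reverse order. Each step uses the field $\mp\lambda\sigma(y_{j+1})\mathbf e_j$ multiplied by a nonnegative bump function of time that is independent of $K$. Take $J_i$ inside the pause. The intermediate maps and their inverses have Lipschitz constant at most $(1+\lambda)^m\leq2^mK$, so (a) and (b) hold.

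For $\ell=1$, take $q=2$, and let $\psi_\pm$ be the time-one maps of the fields $\pm\frac{\log K}{2\pi}\sin2\pi y$. Then $\tan(\pi\psi_\pm)=K^{\pm1}\tan(\pi y)$, so
\[
1/\psi_\pm'=K^{\mp1}\cos^2\pi y+K^{\pm1}\sin^2\pi y .
\]
Thus (c) holds with $P_\pm=1/(K+K^{-1})$. Build $w$ as before. The intermediate maps and their inverses are $K$-Lipschitz, and $\log K\leq mK^{1/m}$.
\end{proof}

We now fix the parameters. Let $\alpha,\beta$ be as in Theorem \ref{thm:B}, and choose $\kappa,\theta$ and $m$ with
\begin{equation}\label{eq:exponents}
0<\kappa\leq\beta,\qquad\alpha+\kappa<\theta<1-\beta,\qquad1/m<1-\alpha .
\end{equation}
For an integer $M$, set
\[
r=M^{1/(1-\alpha)},\qquad K=r^\theta,\qquad\tau_n=M^{-n},\qquad h_n=1/\lceil r^n\rceil .
\]
Then $h_n^{1-\alpha}\leq\tau_n\leq2h_n^{1-\alpha}$ and $r/2\leq h_n/h_{n+1}\leq2r$. Let $A=100qA_0$, which does not depend on $M$. By \eqref{eq:exponents}, we can fix $M$ so large that
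\begin{equation}\label{eq:parameters}
AK^{1/m}\leq M,\qquad AK\leq r^{1-\beta},\qquad Ar^{1+\kappa}\leq KM,\qquad A\leq\min\{K,r^\beta\}.
\end{equation}
From now on, constants $C$ may depend on all these choices, but not on $n$.

A \emph{cell of generation $n$} is an interval $I=[t_I,t_I+\tau_n]$ with $t_I\in\tau_n\Z$. Its \emph{children} are the $M$ cells of generation $n+1$ that it contains. For $s\in I$, define
\[
w_n(s,y)=\frac{h_n}{\tau_n}\,w\Bigl(\frac{s-t_I}{\tau_n},\frac y{h_n}\Bigr),
\qquad
\phi^n_s(y)=h_n\,\phi_{(s-t_I)/\tau_n}(y/h_n),
\]
and put $\psi_i^n(y)=h_n\psi_i(y/h_n)$ and $P_i^n(y)=P_i(y/h_n)$.

We define smooth fields $b^n$ on $\T\times\T^\ell$ inductively, and write $\Phi^n_{s,t}$ for the flow of $b^n$ from time $t$ to time $s$. Let $b^0=0$. For $s$ in a cell $I$ of generation $n$, let
\begin{equation}\label{eq:iteration}
G_s=\Phi^n_{s,t_I},\qquad b^{n+1}(s,\cdot)=b^n(s,\cdot)+(G_s)_*w_n(s,\cdot).
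\end{equation}
The new term vanishes near the endpoints of the cells, and
\begin{equation}\label{eq:flow}
\Phi^{n+1}_{s,t_I}=G_s\circ\phi^n_s\qquad(s\in I).
\end{equation}
Since $\phi_1=\mathrm{id}$, we have $\Phi^{n+1}_{s,t}=\Phi^n_{s,t}$ whenever $s,t\in\tau_n\Z$. If $\ell\geq2$, all these flows preserve volume.

\begin{lemma}\label{lem:field}
For $s$ in a cell of generation $n$,
\begin{equation}\label{eq:G}
|DG_s^{\pm1}|\leq\ee,\qquad|D^jG_s^{\pm1}|\leq Ch_n^{1-j}\quad(j=2,3).
\end{equation}
The fields $b^n$ converge uniformly to a field $b\in C^\alpha(\T\times\T^\ell)$.
\end{lemma}

\begin{proof}
\emph{Step 1: estimates in a complex strip.} We show by induction that $b^n(s,\cdot)$ extends holomorphically to $\{|\im y|<6h_n\}$, continuously in $(s,y)$, and that $|Db^n|\leq1/\tau_n$ there. This is clear for $n=0$. Assume it for $n$.

As $b^n$ is real at real points, $|\im b^n|\leq|\im y|/\tau_n$. By Gronwall's lemma, a trajectory starting in $\{|\im y|<2h_n\}$ remains in $\{|\im y|<2\ee h_n\}$ for a time $\tau_n$ in either direction. Along it, the differential of the flow and the inverse of this differential have norm at most $\ee$. Cauchy's estimates then give \eqref{eq:G}.

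It also follows that
\[
\Delta_n(s,y):=(b^{n+1}-b^n)(s,y)=\bigl[D(G_s^{-1})(y)\bigr]^{-1}w_n\bigl(s,G_s^{-1}(y)\bigr)
\]
is holomorphic on $\{|\im y|<2h_n\}$ and bounded there by $\ee A_0K^{1/m}h_n/\tau_n$. On $\{|\im y|<h_n\}$, Cauchy's estimate and \eqref{eq:parameters} give
\[
|Db^{n+1}|\leq(1+\ee A_0K^{1/m})/\tau_n\leq M/\tau_n=1/\tau_{n+1}.
\]
Since $6h_{n+1}\leq h_n$, the induction is complete.

\smallskip
\emph{Step 2: H\"older continuity.} By Step 1, $|\Delta_n|\leq Ch_n^\alpha$ and $|D\Delta_n|\leq C/\tau_n$. In particular, the fields $b^n$ are uniformly bounded and converge uniformly. Differentiating the identity $\Delta_n(s,G_s(y))=DG_s(y)\,w_n(s,y)$ in $s$ gives
\[
\partial_s\Delta_n=(G_s)_*\partial_sw_n+Db^n\,\Delta_n-D\Delta_n\,b^n ,
\]
so $|\partial_s\Delta_n|\leq Ch_n/\tau_n^2+C/\tau_n\leq C/\tau_n$. Consequently,
\[
|\Delta_n(x)-\Delta_n(x')|\leq Ch_n^\alpha\min\{1,|x-x'|/h_n\}.
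\]
The scales $h_n$ are geometric and $0<\alpha<1$, so the sum over $n$ is at most $C|x-x'|^\alpha$.
\end{proof}

The field $b$ will have many trajectories through each point. The approximations select one flow among them, and the graphs of this flow are our leaves.

\begin{lemma}\label{lem:foliation}
For $s\in[0,1]$, the maps $\Phi^n_{s,0}$ converge uniformly to homeomorphisms $\Phi_s$. These define a graph foliation $\F$ of class $(\alpha,\beta)$ on $\T\times\T^\ell$, tangent to $V=\partial_s+b\cdot\nabla_y$, which is incompressible if $\ell\geq2$.

Put $\Phi_{s,t}=\Phi_s\circ\Phi_t^{-1}$. If $I$ is a cell of generation $n$, $s\in I$ and $|y-y'|\leq h_n$, then
\begin{equation}\label{eq:holder}
|\Phi_{s,t_I}^{\pm1}(y)-\Phi_{s,t_I}^{\pm1}(y')|\leq Ch_n\bigl(|y-y'|/h_n\bigr)^\beta .
\end{equation}
If $I'$ is a child of $I$, then
\begin{equation}\label{eq:child}
\Phi_{t_{I'},t_I}=G_{t_{I'}}\circ\phi^n_{t_{I'}},\qquad|D^j\Phi_{t_{I'},t_I}^{\pm1}|\leq Ch_n^{1-j}\quad(j=1,2,3).
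\end{equation}
\end{lemma}

\begin{proof}
Fix $I$ and $s\in I$. For $j\geq0$, let $t'$ be the left endpoint of a cell of generation $n+j$ in $I$ that contains $s$, and let $G'_s=\Phi^{n+j}_{s,t'}$. By \eqref{eq:flow},
\[
\Phi^{n+j}_{s,t_I}=G'_s\circ\Phi^{n+j}_{t',t_I},
\qquad
\Phi^{n+j+1}_{s,t_I}=G'_s\circ\phi^{n+j}_s\circ\Phi^{n+j}_{t',t_I}.
\]
Let $\Lambda=\ee A_0K$, so that $\Lambda\leq r^{1-\beta}$. By induction on $j$, simultaneously for all $s\in I$, the map $\Phi^{n+j}_{s,t_I}$ and its inverse are $\ee\Lambda^j$-Lipschitz. Moreover, $\phi^{n+j}_s$ moves points by at most $Ch_{n+j}$. Hence the two displayed maps, and also their inverses, differ by at most $C\Lambda^jh_{n+j}\leq Ch_nr^{-\beta j}$.

Both sequences therefore converge uniformly, to mutually inverse homeomorphisms. For every $j\geq0$, the left side of \eqref{eq:holder} is at most
\[
Cr^{(1-\beta)j}|y-y'|+Ch_nr^{-\beta j}.
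\]
Choosing $j$ with $r^{-j-1}<|y-y'|/h_n\leq r^{-j}$ proves \eqref{eq:holder}.

For $s,t\in\tau_n\Z$ we have $\Phi_{s,t}=\Phi^n_{s,t}$. This gives $\Phi_1=\mathrm{id}$ and, together with \eqref{eq:flow} and \eqref{eq:G}, it gives \eqref{eq:child}. Passing to the limit in the integral equation of the flow yields $\partial_s\Phi_s=b(s,\Phi_s)$. Preservation of volume also passes to uniform limits.

Finally, $\pi(s,y)=\Phi_s^{-1}(y)$ is $\beta$-H\"older in $y$ by \eqref{eq:holder} with $n=0$. It is constant along leaves of bounded slope, so it is $\beta$-H\"older in $(s,y)$.
\end{proof}

We can now join nearby leaves by short horizontal curves. The idea is to trade a jump between two leaves for several much shorter jumps, made at the moments when the loop has brought the leaves together.

\begin{proposition}\label{prop:ballbox}
For all $x,x'\in\T\times\T^\ell$, we have $\dH(x,x')\leq C\,d(x,x')^{1-\alpha}$.
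\end{proposition}

\begin{proof}
Let $\varepsilon>0$ be a small constant, fixed in Step 1. A \emph{jump of generation $n$} is a segment from $(t,y)$ to $(t,y')$ with $t\in\tau_n\Z$ and $|y-y'|\leq\varepsilon h_n$.

\smallskip
\emph{Step 1: replacing one jump.} Given such a jump, let $\xi=y'-y$, and define $y_0=y$ and
\[
y_i=y_{i-1}+D\psi^n_i(y)^{-1}P^n_i(y)\,\xi\qquad(1\leq i\leq q).
\]
By Lemma \ref{lem:block}, $y_q=y'$ and $|y_i-y|\leq qA_0|\xi|$. Since $|D^2\psi^n_i|\leq C/h_n$, Taylor's formula gives
\[
|\psi^n_i(y_i)-\psi^n_i(y_{i-1})|\leq|\xi|/K+C|\xi|^2/h_n\leq2\varepsilon h_n/K,
\]
provided that $\varepsilon$ is small, independently of $n$.

Choose $t_i\in\tau_{n+1}\Z\cap(t+\tau_nJ_i)$. By \eqref{eq:child}, $\Phi_{t_i,t}=G_{t_i}\circ\psi^n_i$. So at time $t_i$ the leaves through $(t,y_{i-1})$ and $(t,y_i)$ are within
\[
2\ee\varepsilon h_n/K\leq(4\ee r/K)\,\varepsilon h_{n+1}
\]
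of each other. Follow the first leaf to time $t_i$, cross to the second by at most $12r/K$ jumps of generation $n+1$, and follow the second back to time $t$. Do this for $i=1,\dots,q$. The original jump is replaced by leaf arcs of total length at most $C\tau_n$ and by at most $12qr/K\leq M/2$ jumps of generation $n+1$.

\smallskip
\emph{Step 2: iteration.} After $j$ rounds of replacement we have a path with the same endpoints. Its leaf arcs have total length at most
\[
C\sum_{i\geq0}(M/2)^i\tau_{n+i}=2C\tau_n .
\]
Its jumps have total length at most $(M/2)^j\varepsilon h_{n+j}$, which tends to $0$ because $M<r$. Parametrize these paths with constant speed. By the Arzel\`a-Ascoli theorem and Lemma \ref{lem:limit}, a subsequence converges to a horizontal curve. Thus the endpoints of a jump of generation $n$ are at horizontal distance at most $C\tau_n$.

\smallskip
\emph{Step 3: arbitrary points.} By the triangle inequality, we may assume that $h_{n+1}<d(x,x')\leq h_n$ for some $n\geq0$. Let $x=(s,y)$, and let $I$ be a cell of generation $n$ containing $s$. Move $x'$ along its leaf to time $s$, which brings it within $Ch_n$ of $x$. Then move both points along their leaves to time $t_I$. These arcs have total length at most $C\tau_n$. By \eqref{eq:holder}, applied to a bounded number of subsegments, the resulting points are within $Ch_n$ of each other. They are therefore joined by a bounded number of jumps of generation $n$. Hence $\dH(x,x')\leq C\tau_n\leq C\,d(x,x')^{1-\alpha}$.
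\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(i)]
For $k>1$, multiply the manifold and the leaves by $\T^{k-1}$. For every $k$, we then have $d\leq\dH\leq Cd^{1-\alpha}$. Proposition \ref{prop:dyn} gives the lower bound at once. It also gives the upper bound, since Jensen's inequality yields $\int d^{2(1-\alpha)}\,d\gamma\leq(\int d^2\,d\gamma)^{1-\alpha}$ for every plan $\gamma$.
\end{proof}

\section{The foliated continuity equation}\label{sec:CE}

The curves of Proposition \ref{prop:ballbox} come with no control on the density of the mass that follows them. To prove Theorem \ref{thm:B}(ii), we repeat the replacement argument at the level of fluxes, where it becomes linear. We keep the notation of Section \ref{sec:construction}, with $X=\T\times\T^\ell$, and we assume that $\ell\geq2$.

For a function or vector field $F$ on $\T^\ell$, a function $u$ on $X$ and $\varphi\in C^1(X)$, write
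\begin{gather*}
\|F\|_{n,j}=\sum_{i=0}^jh_n^i\|D^iF\|_\infty,\qquad\|u\|_{(\kappa)}=\sup_s\|u(s,\cdot)\|_{C^\kappa},\\
\langle F,\varphi\rangle_t=\int_{\T^\ell}F(y)\,\varphi(t,y)\,dy .
\end{gather*}
We say that $u$ is \emph{carried by} a cell $I$ of generation $n$ if it vanishes for $s\notin[t_I,t_I+\tau_n)$.

Let $I'$ be a child of $I$, and let $F\in C^1(\T^\ell)$. Define
\[
u(s,y)=\mathbf 1_{[t_I,t_{I'})}(s)\,F\bigl(\Phi_{t_{I'},s}(y)\bigr),
\]
which is carried by $I$. Integrating $V\varphi$ along the leaves and using incompressibility, we obtain
\begin{equation}\label{eq:transfer}
\begin{gathered}
\langle F,\varphi\rangle_{t_{I'}}-\langle F\circ\Phi_{t_{I'},t_I},\varphi\rangle_{t_I}=\int_Xu\,V\varphi,\\
\|u\|_{(\kappa)}\leq Ch_n^{-\kappa}\|F\|_{n+1,1}.
\end{gathered}
\end{equation}
For the estimate, write $\Phi_{t_{I'},s}=\Phi_{t_{I'},t_I}\circ\Phi_{s,t_I}^{-1}$. By \eqref{eq:child}, $\|F\circ\Phi_{t_{I'},t_I}\|_{n,1}\leq C\|F\|_{n+1,1}$. Then \eqref{eq:holder} and $\kappa\leq\beta$ give the bound.

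The next lemma is the main step. It shows that a flux across the leaves, placed at a single time, has the same divergence as a flux along them.

\begin{lemma}\label{lem:flux}
Let $I$ be a cell of generation $n$, and let $g$ be a smooth vector field on $\T^\ell$. There is a function $u$ carried by $I$, depending linearly on $g$, such that
\[
\langle\dv g,\varphi\rangle_{t_I}=\int_Xu\,V\varphi\quad\text{for all }\varphi\in C^1(X),
\qquad
\|u\|_{(\kappa)}\leq Ch_n^{-1-\kappa}\|g\|_{n,2}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: splitting the flux.} Let $N=\lfloor M/A_0\rfloor\geq M/(2A_0)$. For each $i\leq q$, select $N$ children $I'$ with $t_{I'}\in t_I+\tau_nJ_i$, and set
\[
g_{I'}=\frac1N\,(G_{t_{I'}})_*\bigl[(P_i^ng)\circ(\psi_i^n)^{-1}\bigr].
\]
The pull-back of $g_{I'}$ by $\Phi_{t_{I'},t_I}=G_{t_{I'}}\circ\psi_i^n$ is $\frac1N(D\psi_i^n)^{-1}P_i^ng$. By Lemma \ref{lem:block}(c), these pull-backs add up to $g$. Volume-preserving diffeomorphisms commute with the divergence, so
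\begin{equation}\label{eq:split}
\dv g=\sum_{I'}(\dv g_{I'})\circ\Phi_{t_{I'},t_I}.
\end{equation}

\smallskip
\emph{Step 2: size of the pieces.} We can write $g_{I'}=Q\,(g\circ\Xi)$, where $\Xi=\Phi_{t_{I'},t_I}^{-1}$ and $Q$ is a matrix field independent of $g$. By \eqref{eq:G} and \eqref{eq:child},
\[
|Q|\leq\frac{\ee}{KN},\qquad|D\Xi|\leq\Lambda,\qquad|D^jQ|+|D^{j+1}\Xi|\leq Ch_n^{-j}\quad(j=1,2).
\]
Let $a_j=h_n^j\|D^jg\|_\infty$ and $a'_j=h_{n+1}^j\|D^jg_{I'}\|_\infty$. Since $\Lambda h_{n+1}/h_n\leq2r^{-\beta}\leq1$, the chain rule gives
\begin{equation}\label{eq:triangular}
a'_j\leq\frac{\ee}{KN}\,a_j+C\sum_{i<j}a_i\qquad(j=0,1,2).
\end{equation}

Apply Step 1 again to each $g_{I'}$ on its cell, and continue in this way. After $p$ rounds we have fields $g_{I''}$ attached to a family $\mathcal S_p$ of $(qN)^p$ distinct cells of generation $n+p$. The recursion \eqref{eq:triangular} is triangular, so its off-diagonal terms contribute only a polynomial factor in $p$. Hence, for $I''\in\mathcal S_p$,
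\begin{equation}\label{eq:pieces}
\|g_{I''}\|_{n+p,2}\leq C\Bigl(\frac{2\ee}{KN}\Bigr)^p\|g\|_{n,2}.
\end{equation}

\smallskip
\emph{Step 3: summation.} Let $R_p=\sum_{I''\in\mathcal S_p}\langle\dv g_{I''},\varphi\rangle_{t_{I''}}$, so that $R_0=\langle\dv g,\varphi\rangle_{t_I}$. Integrating by parts in $y$ gives
\[
|R_p|\leq C(2\ee q/K)^p\,\|g\|_{n,2}\,\|\nabla\varphi\|_\infty\longrightarrow0 .
\]
By \eqref{eq:split} and \eqref{eq:transfer}, $R_p-R_{p+1}=\int u_p\,V\varphi$, where $u_p$ is a sum of functions as in \eqref{eq:transfer}. At most $M$ of them are nonzero at any given time. Therefore \eqref{eq:pieces} and \eqref{eq:parameters} yield
\begin{align*}
\|u_p\|_{(\kappa)}&\leq Ch_{n+p}^{-1-\kappa}\Bigl(\frac{2\ee}{KN}\Bigr)^p\|g\|_{n,2}\\
&\leq Ch_n^{-1-\kappa}\Bigl(\frac{4\ee A_0r^{1+\kappa}}{KM}\Bigr)^p\|g\|_{n,2}
\leq C2^{-p}h_n^{-1-\kappa}\|g\|_{n,2}.
\end{align*}
The function $u=\sum_{p\geq0}u_p$ has the required properties.
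\end{proof}

A general source is spread out in time. We gather it from short cells to long ones, and use Lemma \ref{lem:flux} to remove at each stage the oscillations created by the flow.

\begin{theorem}\label{thm:div}
Let $\ell\geq2$, and let $V$ and $\kappa$ be as in Section \ref{sec:construction}. There is a bounded linear operator $\mathcal R$ from $\{f\in C(X):\int f=0\}$ to $C^\kappa(X)$ such that $\dv((\mathcal Rf)V)=f$ in the sense of distributions.
\end{theorem}

\begin{proof}
We prove the estimates for $\|f\|_\infty\leq1$. Every operation below is linear in $f$, all cells lie in $[0,1]$, and convolutions are in the variable $y$.

\smallskip
\emph{Step 1: averaging.} Fix $p\geq1$. For a cell $I$ of generation $p$, let $\tilde f_I=\tau_p^{-1}\int_If(s,\cdot)\,ds$. For cells of generation $n=p,p-1,\dots,0$, define recursively
\[
\tilde f_I=\frac1M\sum_{I'\text{ child of }I}f_{I'}\circ\Phi_{t_{I'},t_I}\quad(\text{if }n<p),\qquad f_I=\tilde f_I*\chi_{h_n}.
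\]
All these functions are bounded by $1$, and so $\|f_I\|_{n,2}\leq C$. For $n<p$, \eqref{eq:child} then gives $\|\tilde f_I\|_{n,2}\leq C$. Moreover, $\tilde f_I-f_I=\dv g_I$, where
\[
g_I(y)=\int_{\R^\ell}\int_0^1\tilde f_I(y-t\xi)\,\xi\,\chi_{h_n}(\xi)\,dt\,d\xi,
\qquad\|g_I\|_{n,2}\leq Ch_n .
\]

\smallskip
\emph{Step 2: telescoping.} Let $\Sigma_n=\tau_n\sum_I\langle f_I,\varphi\rangle_{t_I}$, where $I$ ranges over the cells of generation $n$. For $n<p$, the difference $\Sigma_{n+1}-\Sigma_n$ equals
\[
\tau_n\sum_I\Bigl[\frac1M\sum_{I'}\bigl(\langle f_{I'},\varphi\rangle_{t_{I'}}-\langle f_{I'}\circ\Phi_{t_{I'},t_I},\varphi\rangle_{t_I}\bigr)+\langle\dv g_I,\varphi\rangle_{t_I}\Bigr].
\]
By \eqref{eq:transfer} and Lemma \ref{lem:flux}, each bracket is of the form $\int u\,V\varphi$, with $u$ carried by $I$ and $\|u\|_{(\kappa)}\leq Ch_n^{-\kappa}$. Distinct cells carry functions with disjoint supports in time. Hence
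\[
\Sigma_{n+1}-\Sigma_n=\int u_n\,V\varphi,\qquad\|u_n\|_{(\kappa)}\leq C\tau_nh_n^{-\kappa}\leq Ch_n^{1-\alpha-\kappa},
\]
and these bounds are summable.

The operations in Step 1 preserve the total integral, so $f_{[0,1]}$ has mean zero. It is thus the divergence of $\nabla\Delta^{-1}f_{[0,1]}$, whose $C^2$ norm is at most $C$ because $\nabla\Delta^{-1}$ has an integrable kernel on $\T^\ell$. Applying Lemma \ref{lem:flux} to $\Sigma_0$ and summing, we obtain a function $u^{(p)}$, independent of $\varphi$, with
\[
\Sigma_p=\int u^{(p)}\,V\varphi,\qquad\|u^{(p)}\|_{(\kappa)}\leq C,
\]
where $C$ does not depend on $p$.

\smallskip
\emph{Step 3: the limit.} By the uniform continuity of $\varphi$, $\Sigma_p\to\int f\varphi$ as $p\to\infty$. The linear maps $f\mapsto u^{(p)}$ are uniformly bounded, and their domain is separable. So, along one subsequence, $u^{(p)}$ converges weakly-$*$ in $L^\infty$ for every $f$. Let $u=\mathcal Rf$ be the negative of the limit. Then $\mathcal R$ is linear, $\dv(uV)=f$, and $\|u(s,\cdot)\|_{C^\kappa}\leq C$ for almost every $s$.

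It remains to prove the regularity in $s$. Let $u_\varepsilon=u*\chi_\varepsilon$ with $\varepsilon\leq1$. Since $\dv_yb=0$,
\[
\partial_su_\varepsilon=f*\chi_\varepsilon-\int\bigl(u(s,y')-u(s,y)\bigr)\,b(s,y')\cdot\nabla\chi_\varepsilon(y-y')\,dy'=O(\varepsilon^{\kappa-1}).
\]
Also $|u-u_\varepsilon|\leq C\varepsilon^\kappa$. Taking $\varepsilon=|s-s'|$ shows that $u$ has a representative with $\|u\|_{C^\kappa(X)}\leq C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}(ii)]
The foliation is incompressible by Lemma \ref{lem:foliation}. Let $f_t=-\partial_t\rho_t$, and let $\bar f_t$ be its average over the additional factor $\T^{k-1}$. Solving Poisson's equation on that factor gives a field $Z_t$, smooth in $(t,x)$ and tangent to the factor, with $\dv Z_t=f_t-\bar f_t$. If $k=1$, take $\bar f_t=f_t$ and $Z_t=0$. The field
\[
v_t=\frac{(\mathcal R\bar f_t)\,V+Z_t}{\rho_t}
\]
is everywhere tangent to $\F$ and satisfies $\partial_t\rho_t+\dv(\rho_tv_t)=0$. The map $t\mapsto\mathcal R\bar f_t$ is Lipschitz with values in $C^\kappa$, so $v$ is H\"older continuous in $(t,x)$ with exponent $\min\{\alpha,\kappa\}$.
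\end{proof}

We close with two remarks on the size and the regularity of the objects just constructed.

\begin{remark}\label{rem:small}
Replace $h_n$ by $h_n/L$ for a positive integer $L$. This changes $b$ into $L^{-1}b(s,Ly)$, whose $C^\alpha$ norm is $O(L^{\alpha-1})$. The ratios $h_n/h_{n+1}$ and the conditions \eqref{eq:parameters} are unaffected, so the proofs apply with different constants $C$. Hence the foliations of Theorem \ref{thm:B} can be taken with tangent distribution arbitrarily $C^\alpha$-close to that of the product foliation.
\end{remark}

\begin{remark}
Every $\kappa\in(0,\beta]$ with $\alpha+\beta+\kappa<1$ is allowed in \eqref{eq:exponents}, and hence in Theorem \ref{thm:div}. That theorem fails for every incompressible graph foliation of class $(\alpha,\beta)$ on $\T\times\T^\ell$ if $\alpha+\beta+\kappa>1$. Indeed, suppose that $\dv(uV)=f$ with $u\in C^\kappa$ and $f$ continuous, and let $\psi=\zeta\circ\pi$ with $\zeta$ smooth. Mollifying in all variables and using $\dv V=\dv(\psi V)=0$, we get
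\[
-\int f\psi_\varepsilon=\int(u-u_\varepsilon)\,V\psi_\varepsilon-\int(\psi_\varepsilon-\psi)\,Vu_\varepsilon .
\]
By \eqref{eq:commutator}, the right side is $O(\varepsilon^{\alpha+\beta+\kappa-1}+\varepsilon^\beta)$. So $f$ must have zero integral against every smooth function of the leaf, which is the usual conservation of transverse mass.
\end{remark}

\begin{thebibliography}{LPR26}

\bibitem[AGS08]{AGS08} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

\bibitem[AV25]{AV25} S. Armstrong and V. Vicol, \emph{Anomalous diffusion by fractal homogenization}, Ann. PDE \textbf{11} (2025).

\bibitem[BF04]{BF04} C. Bonatti and J. Franks, \emph{A H\"older continuous vector field tangent to many foliations}, in Modern dynamical systems and applications, Cambridge Univ. Press, 2004; arXiv:math/0303291.

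\bibitem[CCS23]{CCS23} M. Colombo, G. Crippa and M. Sorella, \emph{Anomalous dissipation and lack of selection in the Obukhov-Corrsin theory of scalar turbulence}, Ann. PDE \textbf{9} (2023).

\bibitem[CK26]{CK26} R. Colombo and A. Kumar, \emph{Sharpness of the Osgood criterion for the continuity equation with divergence-free vector fields}, arXiv:2601.12096.

\bibitem[CET94]{CET94} P. Constantin, W. E and E. S. Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. \textbf{165} (1994), 207--209.

\bibitem[EL26]{EL26} S. Eriksson-Bique and E. Le Donne, \emph{Non-smooth sub-Riemannian manifolds with non-integer dimension and a Poincar\'e inequality}, arXiv:2610.17863.

\bibitem[Har63]{Har63} P. Hartman, \emph{A differential equation with non-unique solutions}, Amer. Math. Monthly \textbf{70} (1963), 255--259.

\bibitem[HR25]{HR25} E. Hess-Childs and K. Rowan, \emph{Turbulent and intermittent phenomena in a universal total anomalous dissipator}, arXiv:2508.00115.

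\bibitem[Kec95]{Kec95} A. S. Kechris, \emph{Classical descriptive set theory}, Springer, 1995.

\bibitem[KS15]{KS15} B. Kleiner and A. Schioppa, \emph{PI spaces with analytic dimension 1 and arbitrary topological dimension}, arXiv:1504.06646.

\bibitem[Lav25]{Lav25} M. Lavrentieff, \emph{Sur une \'equation diff\'erentielle du premier ordre}, Math. Z. \textbf{23} (1925), 197--209.

\bibitem[LPR26]{LPR26} D. S. Ledesma, R. Possobon and C. S. Rodrigues, \emph{On foliated optimal transport}, arXiv:2610.03957.

\bibitem[LLT26]{LLT26} K. L. Liss, K. Luan and C. Tan, \emph{Sharpness of the Osgood threshold for anomalous dissipation and non-uniqueness in passive scalar transport}, arXiv:2611.24784.

\bibitem[MS18]{MS18} S. Modena and L. Sz\'ekelyhidi Jr., \emph{Non-uniqueness for the transport equation with Sobolev vector fields}, Ann. PDE \textbf{4} (2018).

\bibitem[PSW12]{PSW12} C. Pugh, M. Shub and A. Wilkinson, \emph{H\"older foliations, revisited}, J. Mod. Dyn. \textbf{6} (2012), 79--120.

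\bibitem[Sim07]{Sim07} S. N. Simi\'c, \emph{A lower bound on the subriemannian distance for H\"older distributions}, arXiv:0709.3864.

\end{thebibliography}

\end{document}
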